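\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\overline{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cba}{C_{\mathrm{batch}}}
\newcommand{\Cbu}{C_{\mathrm{busy}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title[From jobs to batches under Processor Sharing]{A capacity threshold for transferring deadline guarantees from jobs to batches in a Processor Sharing queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}


\begin{abstract}
We study a Processor Sharing (PS) server fed with batches of jobs. Service times are i.i.d.\ with tail $\F$; arrival times and batch sizes are arbitrary, but independent of the service times. We ask by which factor $a$ the capacity must be multiplied so that batches miss a deadline at most $C$ times as often as jobs did at the original capacity, with $C$ depending only on $a$ and $\F$. We prove that every $a>1$ with $t\F(at)=O(\F(t))$ suffices and that, under a regularity condition on the tail, no factor below the infimum of these values does. Thus any $a>1$ suffices for phase-type, Weibull or bounded service times, lognormal service times require exactly $a\ge e^{\sigma^2}$, and no factor suffices for Pareto service times. Under the same regularity condition, the threshold is unchanged when the sojourn time of a batch is replaced by the residual busy period. For exponential service times and $a=1+\delta$, the best constant is $\exp(\Theta(\delta^{-1}\log\delta^{-1}))$ as $\delta\to0$.
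\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

This paper is concerned with a single server that receives batches of jobs and serves them under the Processor Sharing (PS) discipline. The service times of jobs are independent copies of a random variable $S>0$ with tail $\F(t)=\P(S>t)$. Nothing is assumed about the arrival times and sizes of batches, except that they do not depend on the service times. A batch is completed when its last job leaves. A job or a batch is \emph{late} if its sojourn time exceeds a deadline $x$.

The $M^{[X]}/M/1$-PS queue with geometric batches has been analyzed in a series of papers motivated by virtualized radio access networks, where a frame is useful only if all of its jobs finish in time. The law of the sojourn time $\omega$ of a job is computed in \cite{GQS}; its tail has the form known for the $M/M/1$-PS queue \cite{BBMN,Flatto}. For the sojourn time of a batch, the decay rate is found in \cite{ITC} and the Laplace transform in \cite{Laplace}. Guillemin, Simonian, Nasri and Quintuna Rodriguez \cite{GSNQ} deduce from this transform that the two tails have the same order of magnitude. They conclude that a server dimensioned for jobs needs only a little more capacity to offer guarantees to batches.

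We examine how far this principle is true. For a fixed law of the batch size $B$, the union bound gives
\begin{equation}
\label{union}
\P(\text{an arbitrary batch is late})\le \E(B)\,\P(\omega>x).
\end{equation}
(The batch prefactor in \cite[Section~3.3]{GSNQ} is stated to exceed $\E(B)$ times the job prefactor, so one of these constants needs correction. Neither is used here.) The factor $\E(B)$ grows without bound as requests are split into more jobs, and an estimate for $x\to\infty$ gives no control at a prescribed deadline. A dimensioning rule should hold for all batch sizes and deadlines, and preferably for all arrival processes.

Let $\omega^c$ be the sojourn time of an arbitrary job when the capacity is $c$, let $\Omega^c$ be the sojourn time of the batch containing this job, and let $T^c$ be the residual busy period at its arrival. We look for the factors $a$ such that
\begin{equation}
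\label{goal}
\P(\Omega^a>x)\le C\,\P(\omega^1>x)
\end{equation}
holds with a single constant $C$ for all arrival times, batch sizes and deadlines. The answer is expressed by
\begin{equation}
\label{astar}
a^*=\inf\Bigl\{a>1:\ t\F(at)=O(\F(t))\text{ as }t\to\infty\Bigr\},\qquad \inf\emptyset=\infty .
\end{equation}

Our main result is that \eqref{goal} holds for every $a>a^*$ and that, under a regularity condition (H) on $\F$, it fails for every $a<a^*$. The principle of \cite{GSNQ} therefore holds up to a constant, for any traffic, when service times are phase-type, Weibull or bounded, since then $a^*=1$. It is false for lognormal service times, although all their moments are finite. If $\log S$ has variance $\sigma^2$, the capacity must be multiplied by $e^{\sigma^2}$, and this factor is enough.

Under (H) and for $a>a^*$, we prove the stronger estimate
\begin{equation}
\label{sandwich}
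C^{-1}\,\P(T^a>x)\le \P(\omega^1>x)\le\P(\Omega^1>x)\le \P(T^1>x).
\end{equation}
The outer terms do not depend on the service discipline. Mandjes and Zwart \cite{MZ} showed that $\omega$ has the exponential decay rate of the busy period in the $GI/GI/1$-PS queue, for service times whose tail is light but not too light; see \cite{EMZ} for varying service rates. Estimate~\eqref{sandwich} is a non-asymptotic counterpart of their theorem that needs no assumption on arrivals. Finally, for exponential service times, we find the order of $\log C$ for the best constant $C$ as $a\downarrow1$.

Some of the ideas below have earlier sources. That a slight overload starves a tagged job is the idea behind the lower bound of \cite{MZ}. Comparing servers of different speeds on arbitrary inputs is the resource augmentation method of \cite{KP}, applied to PS in \cite{Edmonds}. In those papers service times are adversarial, and the total sojourn time is compared with that of an optimal schedule. We also use the covering argument of the Hardy--Littlewood maximal inequality and the truncation method of Fuk and Nagaev \cite{Nagaev}.

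Section~\ref{preliminary} contains the notation and three pathwise lemmas. The results are stated and derived in Section~\ref{comparison}, and discussed in Section~\ref{conclusion}. The longer proofs are in the appendices.

\section{Preliminary results}
\label{preliminary}

An \emph{arrival pattern} is a deterministic sequence $t_1\le\dots\le t_n$. Job $i$ arrives at time $t_i$ with service time $S_i$, jobs with the same arrival time form a batch, and the system is initially empty. Workloads and queue lengths are right-continuous. At capacity $c$, let $\omega_i^c$ be the sojourn time of job $i$, let $T_i^c$ be the time from $t_i$ until the workload vanishes, and set $\Omega_i^c=\max\{\omega_j^c:t_j=t_i\}$. Then
$$
\omega_i^c\le\Omega_i^c\le T_i^c .
$$
When the index is omitted, it is uniform on $\{1,\dots,n\}$. Stationary queues are treated in Section~\ref{stationary}.

For a time interval $J$, we write $N(J)$ for the number of jobs arriving in $J$ and $S(J)$ for the sum of their service times. The same notation applies to other sequences indexed by jobs. With $\mathbf S=(S_1,\dots,S_n)$, we have the scaling relation
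\begin{equation}
\label{scaling}
\omega_i^c(c\,\mathbf S)=\omega_i^1(\mathbf S).
\end{equation}
The following property is well known. A zero service time amounts to deleting a job.

\begin{lemma}
\label{mono}
Every departure time is a non-decreasing function of $\mathbf S\in[0,\infty)^n$.
\end{lemma}

\begin{proof}
Let $\mathbf S\le \mathbf S'$, and suppose that some job leaves the primed system strictly before it leaves the other one. Consider the first such departure, of job $i$ at time $\tau$. Before $\tau$, the primed system holds at least as many jobs as the other. In the unprimed system, job $i$ has thus received at least $S_i'\ge S_i$ units of service by time $\tau$, a contradiction.
\end{proof}

Fix $L_0$ with $\P(S\le L_0)>0$ and let $L\ge L_0$. We realize the service times as $S_i=\max(X_i,Y_i)$, where all the $X_i$ and $Y_i$ are independent, $X_i$ has the law of $S\one_{\{S>L\}}$, and $Y_i$ has the law of $S$ given $S\le L$. Then
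$$
Y_i\le S_i\le X_i+Y_i,\qquad X_i=S_i\one_{\{S_i>L\}} .
$$
The \emph{base system} is the PS queue with capacity $1$ and service times $Y_i$. Let $W(u)$ be its workload at time $u$, and let $I_i$ be its total idle time during $[t_i,t_i+x]$. The base system provides two sufficient conditions for a job to be late.

\begin{lemma}
\label{late}
We have $\omega_i^1>x$ in each of the following cases:
\begin{enumerate}
\item[(a)] $W\ge h>0$ on $[t_i,t_i+x]$ and $S_i>Lx/h$;
\item[(b)] $S_i>I_i+\sqrt{2Lx}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The base system holds at least $W/L$ jobs, and by Lemma~\ref{mono} so does the true system with capacity $1$. This proves (a).

For (b), Lemma~\ref{mono} allows us to replace $S_j$ by $Y_j$ for all $j\neq i$. Put $t=t_i$ and let $g(u)$ be the service received by job $i$ up to time $t+u$. As long as this job is present and $u\le x$, the remaining work of the other jobs is
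$$
W(t)-Y_i+Y(t,t+u]-(u-g(u))\ \ge\ g(u)-I_i-L,
$$
because $W(t)+Y(t,t+u]-u\ge -I_i$. Including job $i$, there are at least $(g(u)-I_i)/L$ jobs in the system. Hence $g'\le L/(g-I_i)$ whenever $g>I_i$, and $g(u)\le I_i+\sqrt{2Lu}<S_i$.
\end{proof}

We now fix $a>1$ and set
$$
\alpha=\frac{a-1}{a},\qquad \kappa=\frac{\alpha^2}{3},\qquad J_i(s)=[t_i+x-s,\,t_i+x],
$$
$$
A_i=\bigl\{W\ge2\kappa x\text{ on }[t_i+\alpha x,\ t_i+\alpha x+x]\bigr\}.
$$
The next lemma says that a long busy period at capacity $a$ comes either from congestion in the base system or from large jobs.

\begin{lemma}
\label{dicho}
If $T_i^a>x$ and $A_i$ does not occur, then $X(J_i(s))\ge\max(\kappa s,\,aI_i)$ for some $s\ge x$.
\end{lemma}

\begin{proof}
Put $t=t_i$ and let $t-s_0$ be the start of the busy period containing $t$ at capacity $a$. Take $s=s_0+x$ and $\Xi=X(J_i(s))$. Since $T_i^a>x$,
\begin{equation}
\label{busy}
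Y[t-s_0,t+u]\ge a(s_0+u)-\Xi,\qquad 0\le u\le x .
\end{equation}
Suppose that $\Xi<\kappa s$. As $\kappa\le a-1$, we obtain for $0\le u\le x$
$$
W(t+u)\ge Y[t-s_0,t+u]-(s_0+u)\ge(a-1)u-\kappa x .
$$
Moreover, $W$ decreases at rate at most $1$, and $a-1-\alpha=(a-1)\alpha\ge3\kappa$. Hence $W(t+u)\ge2\kappa x$ for $\alpha x\le u\le(1+\alpha)x$, which is excluded. Therefore $\Xi\ge\kappa s$.

Next, $W(t)\ge Y[t-s_0,t]-s_0$ and \eqref{busy} give
\begin{align*}
I_i&=\sup_{0\le u\le x}\bigl(u-W(t)-Y(t,t+u]\bigr)^+\\
&\le\sup_{0\le u\le x}\bigl(s_0+u-Y[t-s_0,t+u]\bigr)^+\le \Xi/a. \qedhere
\end{align*}
\end{proof}

\section{Comparison of jobs, batches and busy periods}
\label{comparison}

\subsection{Main results}

For $a\ge1$, let $\Cba(a)$ and $\Cbu(a)$ be the least constants, possibly infinite, such that
$$
\P(\Omega^a>x)\le\Cba(a)\,\P(\omega^1>x),\qquad
\P(T^a>x)\le\Cbu(a)\,\P(\omega^1>x)
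$$
for all arrival patterns and all $x>0$. They depend only on $a$ and $\F$, they are non-increasing in $a$, and $\Cba\le\Cbu$.

The threshold $a^*$ in \eqref{astar} is the infimum of the $a>1$ for which there is a constant $K$ with
\begin{equation}
\tag{D$_a$}
t\F(at)\le K\F(t)\quad\text{for all }t>0 .
\end{equation}
This condition implies that all moments of $S$ are finite. Let $R=-\log\F$. Our regularity condition is that $S$ is unbounded and that for every $\varepsilon>0$ there is a $t_0$ with
\begin{equation}
\tag{H}
\frac{R(y)}{y}\le(1+\varepsilon)\frac{R(t)}{t}\quad\text{for }t_0\le t\le y .
\end{equation}
It holds whenever $R(t)/t$ is asymptotic to a positive non-increasing function. This covers gamma, phase-type, lognormal and Pareto laws, and Weibull laws with shape at most $1$.

\begin{theorem}
\label{thbatch}
\leavevmode
\begin{enumerate}
\item[(i)] If $a>1$ satisfies $(\mathrm D_a)$, and in particular if $a>a^*$, then $\Cba(a)<\infty$.
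\item[(ii)] If some moment of $S$ is infinite, then $\Cba(a)=\infty$ for all $a\ge 1$.
\item[(iii)] Under $(\mathrm H)$, $\Cba(a)=\infty$ for $1\le a<a^*$.
\item[(iv)] If $S$ is unbounded, then $\Cba(1)=\infty$.
\end{enumerate}
\end{theorem}

We have $a^*=1$ if $S$ is bounded or if $R$ is regularly varying with positive index, as for gamma, phase-type and all Weibull laws. If $\log S$ is normal with variance $\sigma^2$, then $\F(at)/\F(t)$ is asymptotic to a positive multiple of $t^{-(\log a)/\sigma^2}$. In that case
$$
\Cba(a)<\infty\iff a\ge e^{\sigma^2}.
$$

\begin{theorem}
\label{thbusy}
\leavevmode
\begin{enumerate}
\item[(i)] Under $(\mathrm H)$, $\Cbu(a)$ is finite for $a>a^*$ and infinite for $1\le a<a^*$.
\item[(ii)] Suppose that $S$ is unbounded and $\E(e^{hS})<\infty$ for all $h$. For $a>1$ and $\gamma>0$, there is a constant $C$ such that, for all patterns and all $x>0$,
$$
\P(T^a>x)\le C\bigl(\P(\omega^1>x)+e^{-\gamma x}\bigr).
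$$
\end{enumerate}
\end{theorem}

Under (H), any work-conserving discipline with capacity $a>a^*$ thus misses on average at most a constant times as many deadlines as PS with capacity $1$, on every arrival pattern.

Condition (H) cannot be dropped from (i). Take two jobs arriving at times $0$ and $x/2$. Then $\P(T_1^a>x)\ge\F(ax/2)^2$, while a job can be late at capacity $1$ only if $\max(S_1,S_2)>3x/4$. For $\F(t)=e^{-t^2}$ we get $\Cbu(a)=\infty$ when $a^2<9/8$, although $a^*=1$. In particular, Theorem~\ref{thbatch}(i) cannot be obtained by bounding $\Omega$ by $T$.

For the service times considered in \cite{GSNQ}, the constants can be estimated. The proof is in Appendix~\ref{appexp}.

\begin{theorem}
\label{thexp}
There are absolute constants $K_0,\delta_0>0$ such that, if $S$ is exponential and $0<\delta\le\delta_0$,
$$
\frac{\delta}{3}\,(3\delta)^{-1/\delta}\le\Cba(1+\delta)\le\Cbu(1+\delta)\le\delta^{-K_0/\delta}.
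$$
Moreover, fix $\eta\in(0,1)$. The infimum of the $\delta$ such that $\P(\omega^1>x)\le\varepsilon$ implies $\P(\Omega^{1+\delta}>x)\le\varepsilon^{1-\eta}$, for all patterns and deadlines, is of exact order $\log\log(1/\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\to0$.
\end{theorem}

\subsection{Estimates for congestion and for large jobs}
\label{estimates}

In this subsection $S$ is unbounded. The letter $C$ denotes constants that depend neither on the pattern nor on $x$, and ``large $x$'' means larger than such a constant. Let
$$
\nu(x)=\sum_{i=1}^n\P(\omega_i^1>x),\qquad d=\frac{8}{\E(S\mid S\le L_0)} .
$$
We call job $i$ \emph{crowded} if $N(J_i(s))>6ds$ for some $s\ge x$. This property is deterministic and does not depend on $L$. The following lemma, proved in Appendix~\ref{appcount}, accounts for congestion.

\begin{lemma}
\label{count}
For each $L\ge L_0$ there is a constant $C$ such that, for large $x$,
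$$
\#\{i:\ i\text{ is crowded}\}+\sum_{i\text{ not crowded}}\P(A_i)\le C\nu(x).
$$
\end{lemma}

For $k\ge0$, put $y_k=\kappa2^kx$ and $\Xi_{i,k}=X(J_i(2^{k+1}x))$. If $i$ is not crowded, the sum $\Xi_{i,k}$ has at most $My_k$ terms, where $M=12d/\kappa$ does not depend on $L$. By Lemma~\ref{dicho},
\begin{equation}
\label{dyadic}
\{T_i^a>x\}\setminus A_i\subset\bigcup_{k\ge0}\bigl\{\Xi_{i,k}\ge\max(y_k,aI_i)\bigr\}.
\end{equation}

The next lemma is the key to Theorem~\ref{thbatch}(i). When large jobs bring an amount $y$ of work, dilating the service times gains a factor of order $y$ on any increasing event. This gain will pay for the union bound over a batch. The proof is in Appendix~\ref{appdil}.

\begin{lemma}
\label{dilation}
Assume $(\mathrm D_a)$ and let $M>0$. There are $L\ge L_0$ and $C$ such that, for all large $y$, all $n$, all index sets $\mathcal J$ with $|\mathcal J|\le My$ and all increasing Borel sets $\mathcal E\subset[0,\infty)^n$,
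$$
\P\Bigl(\mathbf S\in\mathcal E,\ \sum_{j\in\mathcal J}S_j\one_{\{S_j>L\}}\ge y\Bigr)\le\frac Cy\,\P(a\mathbf S\in\mathcal E).
$$
\end{lemma}

Condition (H) enters only through the following bound of Fuk--Nagaev type.

\begin{lemma}
\label{trunc}
Assume $(\mathrm H)$ and that all moments of $S$ are finite. Let $\lambda>1$ and $M>0$. If $L$ is large enough, then for $y\ge L$ and $m\le My$,
$$
\P\Bigl(\sum_{j=1}^m\min(X_j,y)\ge\lambda y\Bigr)\le\F(y).
$$
\end{lemma}

\begin{proof}
Choose $\varepsilon>0$ with $(1-\varepsilon)\lambda>1$, let $L\ge t_0$, and put $h=(1-\varepsilon)R(y)/y$. For $t\le y$, condition (H) gives $ht\le(1-\varepsilon^2)R(t\vee L)$. Therefore
$$
\E\bigl(e^{h\min(X_1,y)}\bigr)=1+h\int_0^ye^{ht}\F(t\vee L)\,dt\le e^{h\mu_L},
\qquad \mu_L=\int_0^\infty\F(t\vee L)^{\varepsilon^2}dt .
$$
Since all moments are finite, $\mu_L\to0$ as $L\to\infty$. By Markov's inequality, the probability is at most $\F(y)^{(1-\varepsilon)(\lambda-M\mu_L)}$, and the exponent exceeds $1$ for large $L$.
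\end{proof}

For $x\le x_1$ we have $\P(\omega^1>x)\ge\F(x_1)>0$. When $S$ is unbounded, it is thus enough to prove the upper bounds for large $x$.

\subsection{Proof of Theorem~\ref{thbatch}}

(i) Suppose first that $S$ is unbounded, and take $L$ from Lemma~\ref{dilation} with $M=12d/\kappa$. Whether a job is crowded depends only on its arrival time. Let $\mathcal B$ be a batch of jobs that are not crowded, so that $|\mathcal B|\le6dx$.

The set $\mathcal E_j=\{\mathbf s:\omega_j^a(\mathbf s)>x\}$ is increasing by Lemma~\ref{mono}, and $\P(a\mathbf S\in\mathcal E_j)=\P(\omega_j^1>x)$ by \eqref{scaling}. For $i\in\mathcal B$ and large $x$, \eqref{dyadic} and Lemma~\ref{dilation} give
$$
\P(\{\Omega_i^a>x\}\setminus A_i)\le\sum_{j\in\mathcal B}\sum_{k\ge0}\P(\mathbf S\in\mathcal E_j,\ \Xi_{i,k}\ge y_k)\le\frac{2C}{\kappa x}\sum_{j\in\mathcal B}\P(\omega_j^1>x).
$$
Summing over $i\in\mathcal B$ and then over these batches, we obtain
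$$
\sum_{i\text{ not crowded}}\P(\{\Omega_i^a>x\}\setminus A_i)\le\frac{12dC}{\kappa}\,\nu(x).
$$
Together with Lemma~\ref{count}, this proves that $\Cba(a)<\infty$.

Suppose now that $S$ has a finite essential supremum $s_{\max}$. Let $Q^c$ be the queue length at capacity $c$, so that $Q^1\ge Q^a$. If $\Omega_i^a>x$, some job of the batch is unfinished at time $t_i+x$ at capacity $a$, whence
$$
\int_{t_i}^{t_i+x}\frac{du}{Q^1(u)}\le\int_{t_i}^{t_i+x}\frac{du}{Q^a(u)}<\frac{s_{\max}}a .
$$
If in addition $S_i\ge s_{\max}/a$, then $\omega_i^1>x$. Increasing events of independent variables are positively correlated (Harris' inequality \cite{Harris}). Hence $\Cba(a)\le1/\P(S\ge s_{\max}/a)<\infty$.

\medskip
The other three parts use a single batch of $n$ jobs, for which
\begin{equation}
\label{single}
\Omega^a=\frac1a\sum_{j=1}^nS_j,\qquad \omega_1^1=\sum_{j=1}^n\min(S_j,S_1).
\end{equation}

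(ii) There is a $p>0$ for which $t^p\F(t)$ is unbounded. Hence there are arbitrarily large $z$ with $t^p\F(t)\le2z^p\F(z)$ for all $t\le z$. Fix $n$, take $x=z/a$, and let $z\to\infty$ along these values. Then $\P(\Omega^a>x)\ge(n-o(1))\F(z)$. If job $1$ is late at capacity $1$, then either $S_1>x/2$ or $\min(S_1,S_j)>x/(2n)$ for some $j\ne1$. Thus
$$
\P(\omega^1>x)\le\F\Bigl(\frac z{2a}\Bigr)+n\F\Bigl(\frac z{2an}\Bigr)^2\le\bigl(2(2a)^p+o(1)\bigr)\F(z).
$$
Since $n$ is arbitrary, $\Cba(a)=\infty$.

\medskip
(iii) Suppose that $\Cba(a)<\infty$. By (ii), all moments are finite. Let $b>a$ and $1<\lambda<b/a$. Take $L$ from Lemma~\ref{trunc} with $M=1$, and put
$$
\theta=\min\bigl(1,(b/a-\lambda)/L\bigr),\qquad n=\lfloor\theta y\rfloor,\qquad x=by/a .
$$
If $S_1\le y$, then $\omega_1^1\le nL+\sum_j\min(X_j,y)$, and $nL\le x-\lambda y$. Lemma~\ref{trunc} gives $\P(\omega^1>x)\le2\F(y)$. On the other hand, $n\F(by)\to0$, so that for large $y$
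$$
\P(\Omega^a>x)\ge\P(\max_jS_j>by)\ge n\F(by)/2 .
$$
Hence $y\F(by)=O(\F(y))$. This holds for every $b>a$, so $a^*\le a$.

\medskip
(iv) Fix $L$ and a number $\mu$ with $\E(\min(S,L))<\mu<\E(S)$. Take $x=n\mu$ and let $n\to\infty$. By \eqref{single} and the law of large numbers, $\P(\Omega^1>x)\to1$ and $\limsup\P(\omega^1>x)\le\F(L)$. Hence $\Cba(1)\ge1/\F(L)$ for every $L$. \qed

\subsection{Proof of Theorem~\ref{thbusy}}

(i) The case $a<a^*$ follows from Theorem~\ref{thbatch}(iii). Let $a^*<b<b'<a$ and $\lambda=b'/b$. Take $L$ from Lemma~\ref{trunc}, with $\lambda M=12\lambda d/\kappa$ in place of $M$. For large $z$, $m\le Mz$ and $y=z/\lambda$, that lemma and $(\mathrm D_b)$ give
\begin{equation}
\label{sum}
\P(X_1+\dots+X_m\ge z)\le(m+1)\F(y)\le C\F(y/b)=C\F(z/b').
\end{equation}

Let $i$ be a job that is not crowded. We condition on $\mathbf Y=(Y_j)$, which determines $z_k=\max(y_k,aI_i)$ and is independent of $(X_j)$. Since $I_i\le x$, we have $\kappa x\le z_0\le ax$ and $z_k\ge z_0\max(1,\kappa2^k/a)$. Also $\F(bt)\le\F(t)/2$ for large $t$. Therefore \eqref{dyadic} and \eqref{sum} yield, for large $x$,
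$$
\P(\{T_i^a>x\}\setminus A_i\mid\mathbf Y)\le C\sum_{k\ge0}\F(z_k/b')\le C'\F(z_0/b').
$$
For large $x$ we also have
$$
\frac{z_0}{b'}-I_i\ge\Bigl(\frac1{b'}-\frac1a\Bigr)z_0\ge\Bigl(\frac1{b'}-\frac1a\Bigr)\kappa x\ge\max(L,\sqrt{2Lx}).
$$
By Lemma~\ref{late}(b),
$$
\P(\omega_i^1>x\mid\mathbf Y)\ge\P(X_i>z_0/b'\mid\mathbf Y)=\F(z_0/b').
$$
Thus $\P(\{T_i^a>x\}\setminus A_i)\le C'\,\P(\omega_i^1>x)$. We sum over $i$ and apply Lemma~\ref{count}.

\medskip
(ii) Put $h=2\gamma/\kappa$ and choose $L$ so large that $M\log\E(e^{hX_1})\le h/2$. If $i$ is not crowded, then $\P(\Xi_{i,k}\ge y_k)\le e^{-hy_k/2}=e^{-\gamma2^kx}$. The claim follows from \eqref{dyadic} and Lemma~\ref{count}. \qed

\subsection{Stationary queues}
\label{stationary}

Suppose now that the arrival epochs and sizes of batches form a stationary ergodic marked point process, independent of the service times, with load in $(0,1)$ at capacity $1$. For $c\ge1$, the busy periods of the stationary queue are almost surely finite. The variables $\omega^c$, $\Omega^c$ and $T^c$ now refer to an arbitrary job in this queue.

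\begin{corollary}
\label{corstat}
The upper bounds of Theorems~\ref{thbatch}, \ref{thbusy} and~\ref{thexp} hold for the stationary queue, under the same assumptions on $S$ and with the same constants. If the batch sizes are i.i.d.\ and independent of the epochs, these bounds also apply to the sojourn time of an arbitrary batch.
\end{corollary}

\begin{proof}
Keep only the jobs arriving in $[0,\tau]$. Given the arrivals, the theorems compare expected numbers of jobs, and we average these inequalities over the arrivals. By Lemma~\ref{mono}, restoring the deleted jobs can only increase each $\omega_i^1$. It does not change $\Omega_i^a$ or $T_i^a$ if the stationary busy period of job $i$ at capacity $a$ lies inside $[0,\tau]$. By stationarity and dominated convergence, the expected number of jobs in $[0,\tau]$ for which this fails is $o(\tau)$. We divide by the expected number of arrivals and let $\tau\to\infty$.

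For the second claim, let $f(b)$ be the probability that a batch of size $b$ is late at capacity $a$. The function $f$ is non-decreasing by Lemma~\ref{mono}. Hence $\E(f(B))\le\E(Bf(B))/\E(B)=\P(\Omega^a>x)$.
\end{proof}

Corollary~\ref{corstat} covers the model of \cite{GSNQ}, uniformly in the load, the mean batch size and the deadline. Conversely, when $\E(S)<\infty$, the single batch in \eqref{single} is the light traffic limit of an $M^{[X]}/G/1$ queue with batches of size $n$. Theorem~\ref{thbatch} therefore remains true if the supremum defining $\Cba$ is taken only over stable $M^{[X]}/G/1$-PS queues.

We also obtain the conclusion of \cite{MZ} without a renewal assumption, and on scales other than the exponential one.

\begin{corollary}
\label{cordecay}
Let $v(x)\to\infty$. Suppose that
$$
\gamma(c)=-\lim_{x\to\infty}\frac{\log\P(T^c>x)}{v(x)}
$$
exists and is finite for $c\ge1$ close to $1$, and that $\gamma$ is right-continuous at $1$. Suppose also that either $(\mathrm H)$ holds and $a^*=1$, or $v(x)=x$ and $S$ is as in Theorem~\ref{thbusy}(ii). Then
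$$
\lim_{x\to\infty}\frac{\log\P(\omega^1>x)}{v(x)}=\lim_{x\to\infty}\frac{\log\P(\Omega^1>x)}{v(x)}=-\gamma(1).
$$
\end{corollary}

\begin{proof}
The upper bound follows from $\omega^1\le\Omega^1\le T^1$. For $c>1$ close to $1$, Corollary~\ref{corstat} bounds the lower limits by $-\gamma(c)$; in the second case we take $\gamma>\gamma(c)$ in Theorem~\ref{thbusy}(ii). We then let $c\downarrow1$.
\end{proof}

\section{Conclusion}
\label{conclusion}

With i.i.d.\ service times, a guarantee for jobs under PS yields a guarantee for batches, up to a constant and for any traffic, once the capacity is multiplied by more than $a^*$. Under (H), this threshold is exact and also governs the residual busy period. It equals $1$ for phase-type and Weibull laws, $e^{\sigma^2}$ for lognormal laws, and infinity for Pareto laws.

The constants are worst-case constants. Theorem~\ref{thexp} shows that they are necessarily large when the extra capacity is small, so that \eqref{union} remains the better bound for small batches. We have not determined the exact threshold for laws with finite moments, $a^*>1$ and tails too irregular to satisfy (H).

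\appendix

\section{Proof of Lemma~\ref{count}}
\label{appcount}

Let $G_j=\{W\ge\kappa x\text{ on }[t_j,t_j+x]\}$. This event is independent of $X_j$, and $L/\kappa\ge L$. By Lemma~\ref{late}(a),
$$
\F(L/\kappa)\sum_j\P(G_j)\le\nu(x).
$$
It therefore suffices to bound both terms of the lemma by a multiple of $\sum_j\P(G_j)$.

\medskip
\noindent\emph{Crowded jobs.}
Divide time into blocks $[kx,(k+1)x)$, $k\in\mathbb Z$. A block is \emph{heavy} if more than $dx$ jobs arrive in it, and \emph{light} otherwise. Let $H$ be the total number of jobs in heavy blocks.

At least half of the jobs of a heavy block have rank at least $dx/2$ in that block. For such a job $j$, consider the sum of the $Y$'s in the block up to index $j$. Its mean is at least $4x$, by the choice of $d$. By the law of large numbers, it exceeds $3x$ with probability at least $1/2$ when $x$ is large. In that case $W\ge3x-2x\ge\kappa x$ on $[t_j,t_j+x]$. Hence
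$$
H\le4\sum_j\P(G_j).
$$

Suppose that a light block $k$ contains a crowded job $i$, with $N(J_i(s))>6ds$ and $s\ge x$. The interval $J_i(s)$ meets a run of $r\le s/x+2\le3s/x$ consecutive blocks, ending with block $k+1$. This run contains more than $2drx$ jobs, so more than $drx$ of them are in heavy blocks.

Fix one run for each such $k$. Going from right to left, repeatedly select the run with the rightmost last block that is not yet covered. The selected runs are disjoint and cover all the blocks $k+1$. Their total length is at most $H/(dx)$ blocks, which therefore bounds the number of such $k$. Light blocks thus contain at most $H$ crowded jobs, and there are at most $2H$ crowded jobs in all.

\medskip
\noindent\emph{The events $A_i$.}
Let $x\ge L/\kappa$ and $p=\lfloor\kappa x/L\rfloor\ge\kappa x/(2L)$. Suppose that $i$ is not crowded and that $A_i$ occurs, and put $z=t_i+\alpha x$. Since $W(z)\ge2\kappa x$, at least $p$ jobs have arrived by time $z$. Let $j$ be one of the last $p$ of them. For $t_j\le u\le z$,
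$$
W(u)\ge W(z)-Y(u,z]\ge2\kappa x-pL\ge\kappa x .
$$
As $W\ge2\kappa x$ on $[z,z+x]$, the event $G_j$ occurs. Moreover, $-p<j-i\le6dx$, because $N[t_i,t_i+x]\le6dx$.

Each such $i$ is thereby associated with $p$ indices $j$, and each $j$ with at most $6dx+p$ indices $i$. Hence
$$
\sum_{i\text{ not crowded}}\one_{A_i}\le\Bigl(1+\frac{12dL}{\kappa}\Bigr)\sum_j\one_{G_j}.
$$
Taking expectations completes the proof. \qed

\section{Proof of Lemma~\ref{dilation}}
\label{appdil}

Let $K$ be the constant in $(\mathrm D_a)$ and put $\ell=2a^2K$. For $t\ge\ell$ we have $\F(t)\le\F(t/a)/(2a)$, and therefore
\begin{equation}
\label{mean}
\E(S;S>t)\le\sum_{k\ge0}a^{k+1}t\,\F(a^kt)\le2at\F(t)\le\ell\,\F(t/a).
\end{equation}
Also, $p=\P(\ell/a<S\le\ell)\ge\F(\ell/a)/2>0$.

Let $\varphi\ge0$ vanish on $[0,\ell]$ and satisfy
\begin{equation}
\label{phi}
\E(\varphi(S);S>t)\le\tfrac12\F(t/a)\quad(t\ge\ell),\qquad \eta:=\E(\varphi(S))/p\le\tfrac12 .
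\end{equation}
The function $\psi=1+\varphi-\eta\one_{(\ell/a,\ell]}$ is a probability density with respect to the law of $S$. We claim that the law it defines is stochastically smaller than that of $aS$. For $t\ge\ell$,
$$
\E(\psi(S);S>t)\le\F(t)+\tfrac12\F(t/a)\le\F(t/a).
$$
For $t<\ell$, put $t'=\min(t,\ell/a)\ge t/a$. Then
$$
\E(\psi(S);S>t)\le\E(\psi(S);S>t')=\F(t')\le\F(t/a),
$$
which proves the claim.

Stochastic order is preserved by products of laws, and $S\le aS$ in the coordinates outside $\mathcal J$. Hence $\E(\prod_{j\in\mathcal J}\psi(S_j);\mathbf S\in\mathcal E)\le\P(a\mathbf S\in\mathcal E)$. Since $\psi\ge(1-\eta)(1+\varphi)\ge e^{-2\eta}(1+\varphi)$, we obtain
\begin{equation}
\label{weighted}
\E\Bigl(\prod_{j\in\mathcal J}(1+\varphi(S_j));\ \mathbf S\in\mathcal E\Bigr)\le e^{2\eta My}\,\P(a\mathbf S\in\mathcal E).
\end{equation}

Choose $L\ge\max(\ell,L_0)$ with $2M\,\E(S;S>L)\le p/8$, and let $y\ge L^2$. On the event in the lemma, at least $y/2$ units of work are brought either by the jobs of $\mathcal J$ larger than $\sqrt y$, or by those with sizes in $(L,\sqrt y]$.

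In the first case, take $\varphi(t)=t\one_{\{t>\sqrt y\}}/(2\ell)$. All moments of $S$ are finite, so $\eta=o(1/y)$. Together with \eqref{mean}, this shows that \eqref{phi} holds for large $y$. The product in \eqref{weighted} is at least $y/(4\ell)$. For large $y$, this case has probability at most $(8\ell/y)\,\P(a\mathbf S\in\mathcal E)$.

In the second case, take $\varphi(t)=t\one_{\{L<t\le\sqrt y\}}/\sqrt y$. Then $\varphi\le1$ and $2\eta My\le\sqrt y/8$, so \eqref{phi} holds for large $y$. Since $1+\varphi\ge e^{\varphi/2}$, the product is at least $e^{\sqrt y/4}$. This case has probability at most $e^{-\sqrt y/8}\,\P(a\mathbf S\in\mathcal E)$.

Adding the two bounds proves the lemma. \qed

\section{Proof of Theorem~\ref{thexp}}
\label{appexp}

We may assume that $\E(S)=1$. Put $a=1+\delta$, with $\delta\le1/3$ small. We use the standard construction of the queue with capacity $c$ from a Poisson process $\Pi$ of rate $c$: at each point of $\Pi$, a job chosen uniformly among those present, if any, leaves. The queue length $Q^c$ and the variables $T_i^c$ are then non-increasing functions of $\Pi$. Given $\Pi$, job $i$ is late with probability $\prod(1-1/Q^c(u-))$, where the product is over the points $u$ of $\Pi$ in $(t_i,t_i+x]$ and is zero if the queue empties.

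\medskip
\noindent\emph{A bound with polynomial loss.}
We first show that, for $1<c\le2$,
\begin{equation}
\label{thin}
\P(T_i^c>x)\le\bigl(e(1+2x)\bigr)^{4/(c-1)}\,\P(\omega_i^1>x).
\end{equation}
Obtain the process of rate $1$ by deleting each point of $\Pi$ independently with probability $p=1-1/c\ge(c-1)/2$. Fix $\Pi$ such that $T_i^c>x$, with $m$ points in $(t_i,t_i+x]$. Just before the $k$-th of these points, $Q^c\ge2$ and $Q^1\ge Q^c+D_{k-1}$, where $D_{k-1}$ is the number of deletions among the first $k-1$ points.

We have $1-z\ge e^{-2z}$ for $0\le z\le1/2$, and $\E(1/(1+D_{k-1}))\le1/(kp)$ for the binomial variable $D_{k-1}$. By Jensen's inequality,
$$
\P(\omega_i^1>x\mid\Pi)\ge\one_{\{T_i^c>x\}}\exp\Bigl(-\frac2p\sum_{k=1}^m\frac1k\Bigr)\ge\one_{\{T_i^c>x\}}\bigl(e(1+m)\bigr)^{-2/p}.
$$
Both factors on the right are non-increasing in $\Pi$, so they are positively correlated by Harris' inequality for Poisson processes \cite[Chapter~20]{LP}. Jensen's inequality and $\E(m)=cx$ now give \eqref{thin}.

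With $c=a$, this proves the upper bound of the theorem for $x\le\delta^{-6}$. Let now $x>\delta^{-6}$, and put
$$
\beta=\delta/6,\qquad c_1=1+\delta/3,\qquad c_2=1+2\delta/3 .
$$
Call job $i$ \emph{slack} if there is a $u\in[\beta x,x]$ such that $N[t_i+u-s,t_i+u]\le c_1s$ for all $s\ge u$.

\medskip
\noindent\emph{Slack jobs.}
Fix such a $u$ and put $U_k=[t_i+u-k,t_i+u]$. Suppose that $T_i^a>x$, and let $s\ge u$ be the age of the busy period at time $t_i+u$. Then $\Pi[t_i+u-s,t_i+u]\le c_1s$. Hence $\Pi(U_k)\le c_1(k+1)$ for some integer $k>\beta x-1$.

For a given $k$, change the rate of $\Pi$ on $U_k$ from $a$ to $c_2$. On the event $\{\Pi(U_k)\le c_1(k+1)\}$, the density of the old law with respect to the new one is
$$
(a/c_2)^{\Pi(U_k)}e^{-(a-c_2)k}\le\exp\Bigl((a-c_2)\Bigl(\frac{c_1(k+1)}{c_2}-k\Bigr)\Bigr)\le e^{1-\delta^2k/18}.
$$
Lowering the rate to $c_2$ outside $U_k$ as well can only lengthen the busy period. Summing over $k$, we get
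$$
\P(T_i^a>x)\le120\,\delta^{-2}e^{-\delta^3x/108}\,\P(T_i^{c_2}>x).
$$
By \eqref{thin} and $1/\delta<x^{1/6}$, the ratio $\P(T_i^a>x)/\P(\omega_i^1>x)$ is at most
$$
120\,x^{1/3}e^{-\sqrt x/108}\bigl(e(1+2x)\bigr)^{6x^{1/6}}.
$$
This is less than $1$ if $\delta_0$ is small enough.

\medskip
\noindent\emph{Other jobs.}
Let $w$ be the deterministic workload obtained with capacity $1$ and all service times equal to $1$. Put $h=\delta^2x/84$. Call job $j$ \emph{exposed} if, for some $z\in\mathbb R$,
\begin{equation}
\label{exposed}
w(u)\ge h+\frac\delta7|u-z|\qquad\text{for }t_j\le u\le t_j+x .
\end{equation}

Suppose that $i$ is not slack. Then $w(t_i+u)\ge\delta u/3$ for $\beta x\le u\le x$. Consequently $w(t_i+u)\ge\delta x/6\ge\delta u/7$ for $x\le u\le x+\beta x$. With $z=t_i+\beta x$, this gives
$$
w(z+v)\ge2h+\delta v/7,\qquad 0\le v\le x .
$$
Let $j$ be one of the last $\lfloor h\rfloor$ jobs arrived by time $z$. On $[t_j,z]$ we have $w\ge w(z)-h>0$, so that $w(u)=w(z)-N(u,z]+z-u\ge h+z-u$ there. Thus $j$ is exposed.

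If the last index arrived by time $z$ is at most $i+4x$, these $\lfloor h\rfloor$ jobs satisfy $|j-i|\le4x$. Otherwise, every job $j$ with $i+3x\le j\le i+4x$ arrives by time $z$ and has $w(t_j)\ge2x$. Such a job is exposed, since $w\ge x$ on $[t_j,t_j+x]$. In both cases, at least $\lfloor h\rfloor$ exposed jobs have an index within $4x$ of $i$. Therefore
\begin{equation}
\label{charge}
\#\{\text{jobs that are not slack}\}\le\frac{8x+1}{\lfloor h\rfloor}\,\#\{\text{exposed jobs}\},
\end{equation}
and the factor is $O(\delta^{-2})$.

Now let $j$ be exposed and let $\Pi$ have rate $1$. By \eqref{exposed},
$$
\int_{t_j}^{t_j+x}\frac{du}{w(u)}\le\Lambda:=\frac{14}{\delta}\log\Bigl(1+\frac{12}\delta\Bigr).
$$
Let $v\le t_j$ be the start of the busy period of $w$ containing $[t_j,t_j+x]$. On this interval,
$$
Q^1(u)\ge N[v,u]-\Pi[v,u]=w(u)-\bigl(\Pi[v,u]-(u-v)\bigr).
$$
The event $\Pi[v,t_j]\le t_j-v+1$ has probability at least $1/2$, because a Poisson median exceeds the mean by less than $1$. Independently of it, the events
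$$
\sup_{0\le s\le x}\bigl(\Pi(t_j,t_j+s]-s\bigr)\le2\sqrt x,
\qquad
\sum_{u\in\Pi\cap(t_j,t_j+x]}\frac1{w(u)}\le4\Lambda
$$
each have probability at least $3/4$, by the inequalities of Kolmogorov and Markov. All three occur with probability at least $1/4$.

Since $x>\delta^{-6}$, we have $1+2\sqrt x\le h/2$ for small $\delta$. On the three events, $Q^1\ge w/2\ge2$ throughout $[t_j,t_j+x]$, and the product formula gives
$$
\P(\omega_j^1>x)\ge\tfrac14e^{-16\Lambda}.
$$
Combining this with \eqref{charge} and the bound for slack jobs, we find
$$
\P(T^a>x)\le\bigl(1+O(\delta^{-2})e^{16\Lambda}\bigr)\P(\omega^1>x).
$$
This completes the proof of the upper bound.

\medskip
\noindent\emph{Lower bound.}
Take a batch of $\lceil\delta^2x\rceil$ jobs at time $0$, followed by single jobs at the times $k/a$, $1\le k\le ax$. Fix $\delta$ and let $x\to\infty$. By the law of large numbers for $\Pi$, uniformly in $u\in[0,1]$ and in probability,
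$$
Q^a(xu)/x\to\delta^2,\qquad Q^1(xu)/x\to\delta^2+\delta u .
$$
At capacity $a$, the service offered to each job during $[0,x]$ tends to $a/\delta^2$, while the largest service time in the initial batch tends to infinity. This batch is therefore late with probability tending to $1$, and
\begin{equation}
\label{low1}
\sum_i\P(\Omega_i^a>x)\ge(\delta^2-o(1))\,x .
\end{equation}

At capacity $1$, all jobs have left by time $(1+2\delta)x$ with probability tending to $1$. The jobs arriving after time $2\delta x$ thus contribute $o(x)$ to $\nu(x)$. There are at most $3\delta x+1$ other jobs. To be late, each of them must survive all the points of $\Pi$ in $(2\delta x,x]$. The probability of this is asymptotically at most
$$
\exp\Bigl(-\int_{2\delta}^1\frac{du}{\delta^2+\delta u}\Bigr)\le(3\delta)^{1/\delta}.
$$
Hence
\begin{equation}
\label{low2}
\nu(x)\le\bigl(3\delta\,(3\delta)^{1/\delta}+o(1)\bigr)\,x .
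\end{equation}
Dividing \eqref{low1} by \eqref{low2} gives the lower bound on $\Cba(1+\delta)$.

\medskip
\noindent\emph{The last assertion.}
Put $\delta=A\log\log(1/\varepsilon)/\log(1/\varepsilon)$ and let $\varepsilon$ be small. If $A>K_0/\eta$, then $\delta^{-K_0/\delta}\le\varepsilon^{-\eta}$, so the implication holds. If $A=1/2$, then $(3\delta)^{1/\delta}=\varepsilon^{2+o(1)}$. The above pattern has $(a+\delta^2+o(1))x$ jobs. For large $x$, \eqref{low1} and \eqref{low2} then give $\P(\omega^1>x)\le\varepsilon$ and $\P(\Omega^a>x)\ge\delta^2/2>\varepsilon^{1-\eta}$. The implication fails for this $\delta$, and by Lemma~\ref{mono} for all smaller values. \qed

\begin{thebibliography}{99}

\bibitem{BBMN}
S.~C. Borst, O.~J. Boxma, J.~A. Morrison and R.~N\'u\~nez Queija.
The equivalence between processor sharing and service in random order.
\emph{Operations Research Letters}, 31:254--262, 2003.

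\bibitem{Edmonds}
J.~Edmonds.
Scheduling in the dark.
\emph{Theoretical Computer Science}, 235:109--141, 2000.

\bibitem{EMZ}
R.~Egorova, M.~Mandjes and B.~Zwart.
Sojourn time asymptotics in processor sharing queues.
CWI report, Amsterdam, 2006.

\bibitem{Flatto}
L.~Flatto.
The waiting time distribution for the random order service $M/M/1$ queue.
\emph{Annals of Applied Probability}, 7:382--409, 1997.

\bibitem{GQS}
F.~Guillemin, V.~Quintuna Rodriguez and A.~Simonian.
Sojourn time in a processor sharing queue with batch arrivals.
\emph{Stochastic Models}, 34(3), 2018.

\bibitem{ITC}
F.~Guillemin, V.~Quintuna Rodriguez and A.~Simonian.
A Processor-Sharing model for the performance of virtualized network functions.
arXiv:1904.05615, 2019.

\bibitem{Laplace}
F.~Guillemin, A.~Simonian, R.~Nasri and V.~Quintuna Rodriguez.
On the sojourn time of a batch in the $M^{[X]}/M/1$ Processor Sharing queue.
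arXiv:2009.13254, 2020.

\bibitem{GSNQ}
F.~Guillemin, A.~Simonian, R.~Nasri and V.~Quintuna Rodriguez.
Asymptotic analysis of the sojourn time of a batch in an $M^{[X]}/M/1$ Processor Sharing queue.
arXiv:2104.09273, 2021.

\bibitem{Harris}
T.~E. Harris.
A lower bound for the critical probability in a certain percolation process.
\emph{Proceedings of the Cambridge Philosophical Society}, 56:13--20, 1960.

\bibitem{KP}
B.~Kalyanasundaram and K.~Pruhs.
Speed is as powerful as clairvoyance.
\emph{Journal of the ACM}, 47:617--643, 2000.

\bibitem{LP}
G.~Last and M.~Penrose.
\emph{Lectures on the Poisson Process}.
Cambridge University Press, 2017.

\bibitem{MZ}
M.~Mandjes and B.~Zwart.
Large deviations of sojourn times in processor sharing queues.
\emph{Queueing Systems}, 52:237--250, 2006.

\bibitem{Nagaev}
S.~V. Nagaev.
Large deviations of sums of independent random variables.
\emph{Annals of Probability}, 7:745--789, 1979.

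\end{thebibliography}

\end{document}
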